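\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\begin{document}

\title{On Consistency of Sparse-Group Lasso Graph Learning For Dependent Time Series: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sparse-group lasso estimator of the inverse power spectral density (PSD) of a high-dimensional stationary Gaussian time series. Tugnait proved that it converges in the Frobenius norm, jointly over a growing number of frequencies. We give a short, self-contained proof of this theorem, in the same frequency-domain model and with the same constants. One integral formula for the scalar function $x-\ln(1+x)$ supplies both the curvature of the log-likelihood and the tail bound for the PSD estimator. The error bound then follows by solving a linear inequality. Neither matrix calculus nor a localization argument is needed. The proof also applies to the exact finite-sample law of the time series, under an explicit condition on the bias.
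\end{abstract}

\section{Introduction}
The conditional independence graph of a vector time series joins two component series if they remain dependent after conditioning on all the others. For a stationary Gaussian series, the missing edges are the entries of the inverse PSD that vanish at every frequency \cite{Dahlhaus2000}. One can therefore learn the graph by estimating a family of Hermitian matrices with a common sparsity pattern. Tugnait \cite{Tugnait22} does so with a sparse-group lasso penalized log-likelihood, extending the group lasso formulation of \cite{Jung2015}. The main result, \cite[Theorem 1]{Tugnait22}, bounds the estimation error in the Frobenius norm. Our purpose is to prove it by simpler means.

\subsection{Related Work}
The proof in \cite{Tugnait22} adapts the method of Rothman {\it et al.} \cite{Rothman2008}. It expands the log-determinant to second order by Wirtinger calculus, bounds a Kronecker-product remainder on a sphere around the true value, and uses convexity to place the minimizer inside that sphere. The noise term is bounded twice, once for each part of the penalty. The tail bound is imported from \cite{Tugnait20}, which rests on \cite{Ravikumar2011}. The same scheme is still used in the recent time-domain analysis \cite{Tugnait26}. A multi-attribute extension of the theorem appears in \cite{Tugnait25}.

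For real i.i.d.\ data, streamlined treatments are given in \cite[Ch.\ 11]{Wainwright2019} and \cite{Jankova2018, Sun2017}. They too bound the Hessian near the true value and then pass from local to global by convexity. Estimators that treat one frequency at a time are analyzed in \cite{Deb2024, Wang2026} along the lines of \cite{Ravikumar2011}, whose approach requires an irrepresentability condition.

Each of our ingredients has a precedent. The sum over eigenvalues in (\ref{basic}) is Stein's loss \cite{James1961}. Our lower bound on it is a form of the self-concordance inequality \cite[Sec.\ 4.1]{Nesterov2004}. Such inequalities were used to control statistical estimators, including $\ell_1$-penalized ones, in \cite{Bach2010, Ostrovskii2021}, and these papers are the closest to ours in method. Cancelling the noise against the penalty outside the true support is the usual lasso argument \cite{Rothman2008, Negahban2012}. The tail bound is the Chernoff bound for weighted chi-square variables \cite{Laurent2000}, and smoothed periodograms are treated as Gaussian quadratic forms plus a bias in \cite{Sun2018}. We prove what we need and invoke no result from these works.

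\subsection{Our Contributions}
Our contribution is an arrangement of these ingredients that removes most steps of the earlier proof.
\begin{itemize}
\item[(i)] We write the likelihood difference exactly in terms of the eigenvalues of the whitened error, pooled over all frequencies. The resulting lower bound holds on the entire feasible set. It replaces the complex Taylor expansions \cite[Lemmas 4 and 5]{Tugnait22}, the Hessian estimates and the sphere argument. It also shows that the minimizer exists.
\item[(ii)] One two-sided inequality, (\ref{sandwich}), handles the whole penalty, so the noise is bounded only once.
\item[(iii)] The tail bound is derived in a few lines from the scalar function that appears in (i). This replaces \cite[Lemmas 2 and 3]{Tugnait22}.
\end{itemize}

\subsection{Outline and Notation}
Secs.\ \ref{BPF} and \ref{PLL} recall the model and the estimator. Sec.\ \ref{consist} states Theorem 1, and Appendix \ref{proofT} contains its entire proof. An extension to the exact law of the data is proved in Appendix \ref{proofC}.

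We write $\iota=\sqrt{-1}$, and use $\ast$, $\top$ and $H$ for conjugate, transpose and conjugate transpose. For a matrix, $|{\bm A}|$ is the determinant and $\|{\bm A}\|_F$ the Frobenius norm. For a vector, $\|{\bm z}\|_1$ and $\|{\bm z}\|$ are the $\ell_1$ and Euclidean norms. The $i$th coordinate vector is ${\bm e}_i$, and ${\cal N}_c({\bm 0},{\bm \Sigma})$ is the circularly symmetric complex Gaussian law with covariance ${\bm \Sigma}$.

\section{Background and Problem Formulation} \label{BPF}
The data are $n$ consecutive samples of a series ${\bm x}(t)\in\mathbb{R}^p$, $p\ge 2$. We label the assumptions as in \cite{Tugnait22}.
\begin{itemize}
\setlength{\itemindent}{0.1in}
\item[(A1)] The series is Gaussian and stationary with mean zero, and each entry of ${\bm R}(h)=\mathbb{E}\{{\bm x}(t+h){\bm x}^\top(t)\}$ is absolutely summable in $h$.
\end{itemize}
The true PSD and the discrete Fourier transform (DFT) are
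\[
 {\bm S}_0(f)=\sum_h {\bm R}(h)e^{-\iota 2\pi fh}, \quad
 {\bm d}(f)=\frac{1}{\sqrt n}\sum_{t=0}^{n-1}{\bm x}(t)e^{-\iota 2\pi ft}.
\]
The DFT frequencies are grouped into $M=\lfloor (n/2-m_t-1)/K\rfloor$ blocks of $K=2m_t+1$ points. Block $k$ has center $\tilde f_k=((k-1)K+m_t+1)/n\in(0,0.5)$. Put ${\bm d}_{k,\ell}={\bm d}(\tilde f_k+\ell/n)$ for $|\ell|\le m_t$, and
\begin{equation} \label{Shat}
 {\bm S}_{0k}={\bm S}_0(\tilde f_k), \qquad
 \hat{\bm S}_k=\frac1K\sum_{\ell=-m_t}^{m_t}{\bm d}_{k,\ell}\,{\bm d}_{k,\ell}^H .
\end{equation}
On the basis of the asymptotic law of the DFT and local smoothness of the PSD, \cite[Sec.\ II-E]{Tugnait22} adopts for all of its analysis the joint density under which
\begin{equation} \label{model}
 {\bm d}_{k,\ell}\sim{\cal N}_c({\bm 0},{\bm S}_{0k}), \mbox{ independently over } k \mbox{ and } \ell .
\end{equation}
Theorem 1 is a statement about this model, both there and here. Remark 3 shows that (\ref{model}) cannot simply be dropped, and Corollary 1 gives a condition that can replace it.

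\section{Penalized Log-Likelihood} \label{PLL}
Call ${\bm \Omega}=[{\bm \Phi}_1\;\cdots\;{\bm \Phi}_M]$ feasible if every ${\bm \Phi}_k\in\mathbb{C}^{p\times p}$ is Hermitian positive definite. The true value ${\bm \Omega}_0$ has blocks ${\bm \Phi}_{0k}={\bm S}_{0k}^{-1}$. Let ${\bm \Omega}^{(ij)}\in\mathbb{C}^M$ list the $(i,j)$ entries of the $M$ blocks. For $\lambda>0$ and $\alpha\in[0,1]$, the estimator $\hat{\bm \Omega}_\lambda$ is the feasible minimizer of
\begin{align}
 L({\bm \Omega})&=\sum_{k=1}^M\big(\mbox{tr}(\hat{\bm S}_k{\bm \Phi}_k)-\ln|{\bm \Phi}_k|\big)
   +\sum_{i\ne j}\rho({\bm \Omega}^{(ij)}), \label{obj}\\
 \rho({\bm z})&=\alpha\lambda\|{\bm z}\|_1+(1-\alpha)\lambda\|{\bm z}\| .
\end{align}
(If there is no minimizer, give $\hat{\bm \Omega}_\lambda$ any fixed value.) In \cite{Tugnait22} the first sum is averaged with its complex conjugate, which changes nothing because it is real.

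The function $\rho$ is a norm. Set $a=1+\alpha(\sqrt M-1)\ge 1$ and $\kappa=a\lambda/\sqrt M$. From $\|{\bm z}\|_1\le\sqrt M\|{\bm z}\|$ we get
\begin{equation} \label{sandwich}
 \kappa\|{\bm z}\|_1\le\rho({\bm z})\le\kappa\sqrt M\,\|{\bm z}\| , \qquad {\bm z}\in\mathbb{C}^M .
\end{equation}

\section{Consistency} \label{consist}
The quantities $p$, $K$, $M$, $\lambda$, and $s$ and $C_1$ below, may vary with $n$. In asymptotic statements $K$ is of order $n^\gamma$ with $0.5<\gamma<1$, as in \cite{Tugnait22}, so that $M\to\infty$. Two more assumptions are needed.
\begin{itemize}
\setlength{\itemindent}{0.1in}
\item[(A2)] The set ${\cal E}_0$ of ordered pairs $(i,j)$, $i\ne j$, with $[{\bm S}_0^{-1}(f)]_{ij}\not\equiv0$ on $[0,0.5]$ has at most $s$ elements, where $s>0$.
\item[(A3)] For $f\in[0,0.5]$, the eigenvalues of ${\bm S}_0(f)$ lie in an interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$ that does not depend on $n$.
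\end{itemize}
Write $\sigma=\max_{i,f}[{\bm S}_0(f)]_{ii}$, so that $\beta_{\min}\le\sigma\le\beta_{\max}$.

{\it Theorem 1 (Consistency)}. Assume (A1)-(A3) and (\ref{model}). For $\tau>2$, $\delta_1\in(0,1)$, $\delta_2>0$ and $C_1>0$, define
\begin{align*}
 N_1&=2\ln(16p^\tau M), \qquad C_0=80\,\sigma\sqrt{N_1/\ln p}, \\
 C_2&=2(2+C_1+\delta_2)(1+\delta_1)^2, \\
 R&=C_2C_0/\beta_{\min}^2, \qquad r_n=\sqrt{M(p+s)\ln (p)/K} .
\end{align*}
Suppose that
\begin{equation} \label{size}
 K>N_1, \qquad C_2C_0r_n\le\delta_1\beta_{\min},
\end{equation}
\begin{equation} \label{lam}
 \frac{C_0}{a}\sqrt{\frac{\ln p}{K}}\le\frac{\lambda}{\sqrt M}
 \le\frac{C_1C_0}{a}\sqrt{\Big(1+\frac ps\Big)\frac{\ln p}{K}} .
\end{equation}
Then, with probability greater than $1-1/(Mp^{\tau-2})$, the function $L$ has a unique minimizer and
\begin{equation} \label{bound}
 \|\hat{\bm \Omega}_\lambda-{\bm \Omega}_0\|_F\le R\,r_n .
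\end{equation}
If (\ref{size}) and (\ref{lam}) hold for all large $n$, with $\tau,\delta_1,\delta_2$ fixed, then
\begin{equation} \label{rate}
 \|\hat{\bm \Omega}_\lambda-{\bm \Omega}_0\|_F={\cal O}_P\big((1+C_1)\sqrt{\ln M}\;r_n\big) . \quad\bullet
\end{equation}

{\it Remark 1}. Theorem 1 contains every assertion of \cite[Theorem 1]{Tugnait22}, with identical constants. The requirement $n>\max\{N_2,N_3\}$ made there stands for the two inequalities (\ref{size}). The range of $\lambda$ there is (\ref{lam}) without the divisor $a$ on the left, so it lies within ours. The probability claimed there is $1-1/p^{\tau-2}$. For $C_1=2a$, the upper end of that narrower range is $2\sqrt{1+p/s}>1$ times its lower end, so the range is nonempty for every $\alpha$. For this $C_1$, or any $C_1={\cal O}(\sqrt M)$, (\ref{rate}) implies the rate ${\cal O}_P(\ln(M)\sqrt M\,r_n)$ stated there. $\quad\Box$

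{\it Remark 2}. In (\ref{lam}) one may take $C_1=1$ for every $\alpha$, which gives the rate $\sqrt{\ln M}\,r_n$. If $p+s$ is of order $n^\theta$, consistency then holds for $\gamma>(1+\theta)/2$. In \cite[Remark 2]{Tugnait22} this range is obtained for $\alpha=0$, while the general case requires $\gamma>(2+\theta)/3$. The gain comes from measuring the penalty by $\kappa$. The same normalization is implicit in \cite{Tugnait25}, where the group term carries a weight $\sqrt M$. $\quad\Box$

The proof adapts easily to the exact law of the data.

{\it Corollary 1}. Let $\hat{\bm S}_k$ be computed from a series that satisfies (A1)-(A3). Theorem 1 remains true if (\ref{model}) is replaced by
\begin{equation} \label{bias}
 \max_{k,i,j}\big|[\mathbb{E}\hat{\bm S}_k-{\bm S}_{0k}]_{ij}\big|\le 40\,\sigma\sqrt{N_1/K} .
\end{equation}
This condition holds for all large $n$ if $\gamma\le 4/5$ and $B=\max_{i,j}\sum_h h^2|[{\bm R}(h)]_{ij}|$ is bounded in $n$. $\quad\bullet$

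{\it Remark 3}. Some hypothesis such as (\ref{model}) or (\ref{bias}) is necessary. Take $p=2$, $s=1$, $\tau=3$, $\alpha=0$, $C_1=2$, $\beta_{\min}=1$ and $\sigma=\beta_{\max}=3$. Fix $n$ so large that (\ref{size}) holds and $Rr_n<1/3$. The two Gaussian series with PSDs $(2\pm\cos 2\pi nf){\bm I}$ satisfy (A1)-(A3) with these constants, and each PSD is constant on the DFT grid. For both series, $n$ consecutive samples are i.i.d.\ with covariance $2{\bm I}$. Yet ${\bm \Phi}_{0k}={\bm I}/3$ for one and ${\bm \Phi}_{0k}={\bm I}$ for the other. The two balls defined by (\ref{bound}) are disjoint, so no estimator can lie in each with probability greater than $1/2$. $\quad\Box$

\section{Conclusions}
The consistency theorem of \cite{Tugnait22} was derived from two elementary bounds on $x-\ln(1+x)$ and one inequality for the penalty. The argument uses nothing about the estimator except $L(\hat{\bm \Omega}_\lambda)\le L({\bm \Omega}_0)$. The error bound therefore also holds for any feasible iterate of a numerical method that reaches this objective value.

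\appendices

\section{Proof of Theorem 1} \label{proofT}
For $x>-1$, let
\[
 \psi(x)=x-\ln(1+x)=x^2\int_0^1\frac{u\,du}{1+ux} .
\]
Bounding the denominator gives
\begin{equation} \label{psi}
 \psi(x)\ge\frac{x^2}{2(1+y)}\;\mbox{ if } |x|\le y, \quad\;
 \psi(x)\le x^2\;\mbox{ if } |x|\le\frac12 .
\end{equation}
Put $\epsilon=C_0\sqrt{\ln(p)/K}=80\,\sigma\sqrt{N_1/K}$. Then $C_0r_n=\epsilon\sqrt{M(p+s)}$, and (\ref{lam}) reads
\begin{equation} \label{kap}
 \epsilon\le\kappa, \qquad \kappa\sqrt s\le C_1\epsilon\sqrt{p+s} .
\end{equation}

{\it Lemma 1}. Under (\ref{model}), if $K>N_1$, then
\[
 P\Big(\max_{k,i,j}\big|[\hat{\bm S}_k-\mathbb{E}\hat{\bm S}_k]_{ij}\big|>\frac\epsilon2\Big)<\frac{1}{Mp^{\tau-2}} . \quad\bullet
\]

{\it Proof}: Every $p\times p$ matrix ${\bm A}$ satisfies the polarization identity
\[
 A_{ij}=\frac14\sum_{\omega\in\{\pm1,\pm\iota\}}\omega^\ast({\bm e}_i+\omega{\bm e}_j)^H{\bm A}({\bm e}_i+\omega{\bm e}_j),
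\]
including when $i=j$. It thus suffices to bound $Y={\bm v}^H(\hat{\bm S}_k-\mathbb{E}\hat{\bm S}_k){\bm v}$ for the $4Mp^2$ choices of $k$ and ${\bm v}={\bm e}_i+\omega{\bm e}_j$. The entries of the positive definite matrix ${\bm S}_0(f)$ have modulus at most $\sigma$, so ${\bm v}^H{\bm S}_0(f){\bm v}\le4\sigma$. Splitting each ${\bm v}^H{\bm d}_{k,\ell}$ into real and imaginary parts shows that $Y$ is distributed as
\begin{equation} \label{chi}
 \sum_{m=1}^{2K}w_m(g_m^2-1), \qquad 0\le w_m\le 4\sigma/K ,
\end{equation}
with $g_m$ independent standard real Gaussians. Indeed, under (\ref{model}) every $w_m$ equals ${\bm v}^H{\bm S}_{0k}{\bm v}/(2K)$.

Take $\xi=\pm\sqrt{KN_1}/(16\sigma)$. Then $|2\xi w_m|\le\frac12\sqrt{N_1/K}\le\frac12$. By $\mathbb{E}e^{ug_m^2}=(1-2u)^{-1/2}$ for $u<1/2$, and by (\ref{psi}),
\[
 \ln\mathbb{E}e^{\xi Y}=\frac12\sum_{m=1}^{2K}\psi(-2\xi w_m)\le\frac{N_1}{4} .
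\]
Since $|\xi|\epsilon/2=5N_1/2$, Markov's inequality gives $P(|Y|>\epsilon/2)\le2e^{-N_1}$. The union bound is $8Mp^2e^{-N_1}=1/(32Mp^{2\tau-2})<1/(Mp^{\tau-2})$. $\quad\blacksquare$

{\it Proof of Theorem 1}. Under (\ref{model}), $\mathbb{E}\hat{\bm S}_k={\bm S}_{0k}$. By Lemma 1 we may work on the event where the matrices ${\bm E}_k=\hat{\bm S}_k-{\bm S}_{0k}$ satisfy
\begin{equation} \label{event}
 \max_{k,i,j}\big|[{\bm E}_k]_{ij}\big|\le\epsilon .
\end{equation}
Let ${\bm \Omega}$ be any feasible point with $L({\bm \Omega})\le L({\bm \Omega}_0)$, and write ${\bm \Delta}={\bm \Omega}-{\bm \Omega}_0=[{\bm \Gamma}_1\;\cdots\;{\bm \Gamma}_M]$. Let $\mu_1,\dots,\mu_{pM}>-1$ be all the eigenvalues of the $M$ Hermitian matrices
\[
 {\bm S}_{0k}^{1/2}{\bm \Gamma}_k{\bm S}_{0k}^{1/2}={\bm S}_{0k}^{1/2}{\bm \Phi}_k{\bm S}_{0k}^{1/2}-{\bm I} ,
\]
and put $y=(\sum_m\mu_m^2)^{1/2}$. By (A3),
\begin{equation} \label{white}
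 y^2=\sum_k\|{\bm S}_{0k}^{1/2}{\bm \Gamma}_k{\bm S}_{0k}^{1/2}\|_F^2\ge\beta_{\min}^2\|{\bm \Delta}\|_F^2 .
\end{equation}
Taking traces and determinants gives $\sum_k\mbox{tr}({\bm S}_{0k}{\bm \Gamma}_k)=\sum_m\mu_m$ and $\sum_k\ln(|{\bm \Phi}_k|/|{\bm \Phi}_{0k}|)=\sum_m\ln(1+\mu_m)$. Hence $L({\bm \Omega})\le L({\bm \Omega}_0)$ says exactly that
\begin{align}
 \sum_m\psi(\mu_m)\le&-\sum_k\mbox{tr}({\bm E}_k{\bm \Gamma}_k) \nonumber\\
 &+\sum_{i\ne j}\big(\rho({\bm \Omega}_0^{(ij)})-\rho({\bm \Omega}^{(ij)})\big) . \label{basic}
\end{align}
Since $|\mu_m|\le y$, the left side is at least $y^2/(2(1+y))$ by (\ref{psi}).

On the right side, each pair $(i,j)$ contributes at most $\epsilon\|{\bm \Delta}^{(ij)}\|_1$ to the trace term. If $i\ne j$ and $(i,j)\notin{\cal E}_0$, then ${\bm \Omega}_0^{(ij)}={\bm 0}$, and the penalty term $-\rho({\bm \Delta}^{(ij)})\le-\epsilon\|{\bm \Delta}^{(ij)}\|_1$ cancels this contribution, by (\ref{sandwich}) and (\ref{kap}). At most $p+s$ pairs remain, each with trace term at most $\epsilon\sqrt M\|{\bm \Delta}^{(ij)}\|$. At most $s$ of them also have a penalty term, which is at most $\rho({\bm \Delta}^{(ij)})\le\kappa\sqrt M\|{\bm \Delta}^{(ij)}\|$. The Cauchy-Schwarz inequality, (\ref{kap}) and (\ref{white}) now give
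\begin{align*}
 \frac{y^2}{2(1+y)}&\le\sqrt M\big(\epsilon\sqrt{p+s}+\kappa\sqrt s\big)\|{\bm \Delta}\|_F \\
 &\le(1+C_1)C_0r_n\,y/\beta_{\min} .
\end{align*}
Thus $y\le q(1+y)$, where $q=2(1+C_1)C_0r_n/\beta_{\min}$. By the definition of $C_2$ and (\ref{size}), $(1+\delta_1)q\le C_2C_0r_n/\beta_{\min}\le\delta_1$. In particular $1-q\ge1/(1+\delta_1)$, and so
\begin{equation} \label{final}
 y\le\frac{q}{1-q}\le(1+\delta_1)q\le\frac{C_2C_0r_n}{\beta_{\min}}\le\delta_1 .
\end{equation}
Together with (\ref{white}), this yields $\|{\bm \Delta}\|_F\le Rr_n$.

The points ${\bm \Omega}$ with Hermitian blocks and $y\le\delta_1$ form a compact set containing ${\bm \Omega}_0$, and they are all feasible because $\delta_1<1$. By (\ref{final}), every other feasible point has $L({\bm \Omega})>L({\bm \Omega}_0)$. The continuous function $L$ therefore attains its minimum. The minimizer is unique since $-\ln|{\bm \Phi}|$ is strictly convex, and it satisfies (\ref{bound}).

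Finally, $C_0^2=12800\,\sigma^2(\tau+\ln(16M)/\ln p)={\cal O}(\ln M)$, so $R={\cal O}((1+C_1)\sqrt{\ln M})$. The probability that (\ref{bound}) fails is less than $1/M$, which tends to zero. This gives (\ref{rate}). $\quad\blacksquare$

\section{Proof of Corollary 1} \label{proofC}
Model (\ref{model}) was used only to obtain (\ref{chi}) and to pass from Lemma 1 to (\ref{event}). The right side of (\ref{bias}) is $\epsilon/2$, which takes care of the second use.

To obtain (\ref{chi}), let ${\bm \zeta}\in\mathbb{C}^K$ have entries ${\bm v}^H{\bm d}_{k,\ell}$, and let ${\bm b}\in\mathbb{C}^K$ be a unit vector. The DFT is unitary, so ${\bm b}^H{\bm \zeta}=\sum_tc_t{\bm v}^H{\bm x}(t)$ with $\sum_t|c_t|^2=1$. The bound ${\bm v}^H{\bm S}_0(f){\bm v}\le4\sigma$ also holds for $f<0$, since ${\bm S}_0(-f)={\bm S}_0^\ast(f)$. Hence
\[
 \mathbb{E}|{\bm b}^H{\bm \zeta}|^2=\int_{-1/2}^{1/2}\Big|\sum_tc_te^{\iota2\pi ft}\Big|^2{\bm v}^H{\bm S}_0(f){\bm v}\,df\le4\sigma .
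\]
In particular, $\mbox{Re}({\bm b}^H{\bm \zeta})$ has variance at most $4\sigma$. The real Gaussian vector $(\mbox{Re}\,{\bm \zeta},\mbox{Im}\,{\bm \zeta})/\sqrt K$ thus has covariance eigenvalues $w_1,\dots,w_{2K}\in[0,4\sigma/K]$. Its squared length is ${\bm v}^H\hat{\bm S}_k{\bm v}$, and diagonalizing its covariance gives (\ref{chi}).

For the last assertion, taking expectations in (\ref{Shat}) gives $\mathbb{E}\hat{\bm S}_k=\sum_h\eta_h{\bm R}(h)e^{-\iota2\pi\tilde f_kh}$, where
\[
 \eta_h=\max\Big(0,1-\frac{|h|}{n}\Big)\,\frac1K\sum_{\ell=-m_t}^{m_t}\cos\frac{2\pi h\ell}{n} .
\]
From $1-\cos u\le u^2/2$ we get $|1-\eta_h|\le|h|/n+5h^2K^2/n^2$. The left side of (\ref{bias}) is therefore at most $B(1/n+5K^2/n^2)$, which is ${\cal O}(K^{-1/2})$ for $\gamma\le4/5$. Since $N_1\to\infty$ and $\sigma\ge\beta_{\min}$, (\ref{bias}) holds for all large $n$. $\quad\blacksquare$

\end{document}
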